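\documentclass[11pt,notitlepage,tightenlines,nofootinbib]{revtex4-2}
\usepackage{amsmath,amssymb,amsthm,dsfont,hyperref}
\newtheorem{thm}{Theorem}
\newtheorem{prop}[thm]{Proposition}
\newtheorem{lemma}[thm]{Lemma}
\newtheorem{cor}[thm]{Corollary}
\DeclareMathOperator{\Tr}{Tr}
\DeclareMathOperator{\supp}{supp}
\DeclareMathOperator{\dist}{dist}
\DeclareMathOperator{\co}{conv}
\newcommand{\cA}{\mathcal{A}}
\newcommand{\cB}{\mathcal{B}}
\newcommand{\cC}{\mathcal{C}}
\newcommand{\R}{\mathds{R}}
\newcommand{\id}{\mathds{1}}
\newcommand{\dd}{\mathrm{d}}
\newcommand{\e}{\varepsilon}
\newcommand{\iid}{\mathrm{iid}}
\newcommand{\av}{\mathrm{av}}
\newcommand{\stein}{\mathrm{Stein}}

\begin{document}

\title{Least favourable priors for testing a full-rank quantum state\\ against a convex i.i.d.\ alternative}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{abstract}
Lami's generalised quantum Sanov theorem expresses the Stein exponent against a composite i.i.d.\ alternative as a minimum over priors on the base set. We ask which priors attain this minimum. We answer the question, in any finite dimension, for a full-rank null state and a closed convex base set that contains a full-rank state. There is a continuous curve $\gamma$ in the base set such that a prior is optimal if and only if its support contains $\gamma$. Along a set of blocklengths of density one, the priors that minimise the $n$-copy relative entropy converge to the law of $\gamma(t)$, where $t$ has density $\frac{\pi}{2}(1+\cosh\pi t)^{-1}$. A dichotomy follows. Either a point mass is optimal, or no finitely supported prior is. In the latter case the best $k$ states miss the exponent by $\Theta(k^{-2})$, and the regularised formula converges at speed $\Theta(\frac{\log n}{n})$. If all states in the base set have full rank, the support criterion and the $k^{-2}$ law extend to correlated null hypotheses such as separable or stabiliser states. For a pure null state the criterion can fail, and the relative entropy rate of a fixed prior need not exist.
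\end{abstract}

\maketitle

\section{Introduction}

\subsection{Background and motivation}

By the quantum Stein's lemma~\cite{HP,ON}, the best exponent of the type II error in testing $\rho^{\otimes n}$ against $\sigma^{\otimes n}$ is the relative entropy $D(\rho\|\sigma)$. Suppose that $\sigma$ is only known to lie in a closed set $\cB$, the \emph{base set}. If all states commute, the exponent becomes $\min_{\sigma\in\cB}D(\rho\|\sigma)$, so one member of $\cB$ accounts for the whole difficulty of the task. Berta, Brand\~ao and Hirche~\cite{BBH} showed that this fails in general, and that one has to consider the mixtures
\[
\Sigma_n^\mu := \int \sigma^{\otimes n}\,\dd\mu(\sigma),
\]
where $\mu$ is a probability measure on $\cB$, or \emph{prior}. Their formula optimises $\mu$ anew for each $n$. Lami~\cite{Lami} proved that one prior serves for all $n$. For a wide class of null hypotheses $\cA=(\cA_n)_n$,
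\begin{equation}\label{lami}
\stein(\cA\|\cB^\iid)={\min_{\mu}}^{\star}\ \lim_{n\to\infty}\frac1n\inf_{\rho_n\in\cA_n}D(\rho_n\|\Sigma_n^\mu),
\end{equation}
where the star restricts the minimum to priors for which the limit exists. He also proved that an arbitrarily varying alternative has the same exponent as the i.i.d.\ alternative over the convex hull of its base set. Convex base sets therefore cover the whole arbitrarily varying problem.

The minimiser in~\cite{Lami} is built by summing near-optimal priors over all blocklengths, and the construction gives no information about its shape. This leads to our question:
\begin{quote}
\emph{Which priors attain the minimum in~\eqref{lami}? In particular, how many states have to be mixed when one is not enough?}
\end{quote}

The closest earlier result is due to Beigi, Rubboli and Tomamichel~\cite{BRT}. For convex base sets they give a single-copy criterion for the regularisation to be unnecessary, that is, for a point mass to be optimal. Hayashi and Cheng~\cite[Lemma~I.1]{HC} show that, for mixtures of rotations of a full-rank state, the relative entropy rate exists and depends only on the support of the prior. Two states can already be harder to test against than either of them~\cite{MSW}, and operator geometric means give bounds on this effect~\cite{FMVW}. Other recent work extends Lami's exponents to every fixed error threshold~\cite[Corollary~45]{FCCGH}, or treats composite null hypotheses against correlated alternatives~\cite{LRT,GLHL}. To our knowledge, the minimisers of~\eqref{lami} have not been described when the criterion of~\cite{BRT} fails.

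\subsection{Our contribution}

Let the null state have full rank, and let $\cB$ be closed, convex and contain a full-rank state. We show that the optimal priors are exactly those whose support contains a certain continuous curve (Theorem~\ref{thm:main}). One of them is distinguished: it is the limit of the $n$-copy minimisers along a set of $n$ of density one. Since a curve is connected, the number of states that have to be mixed is either one or infinite. In the second case we find the order of the loss caused by using only $k$ states, and the order of the second term in the $n$-copy relative entropy (Theorem~\ref{thm:dich}). Neither order depends on the dimension. Theorem~\ref{thm:corr} treats the correlated null hypotheses of~\cite{Lami} under a stronger rank assumption. Proposition~\ref{prop:pure} shows that the rank assumption on the null state cannot be dropped, and that the star in~\eqref{lami} is needed.

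The curve minimises a functional on paths of states, built from standard tools. These are matrix spectral factorisation~\cite{WM}, which underlies the complex interpolation of families of Hilbert norms~\cite{CCRSW}, and Hirschman's form of the three-lines theorem~\cite{Hir}, used at a boundary point as in~\cite{JRSWW,SBT}. The optimality condition is analogous to the one for Lempert's extremal discs~\cite{Lem}.

The main step is to prove that the minimising path, which at first is only measurable, is continuous. Translating it gives the minimising path of a slightly rotated null state, so stability with respect to the null state turns into regularity of the path. A fidelity estimate then shows that a prior pays for every piece of the curve that it misses. The convergence of the $n$-copy minimisers comes from a non-commutative version of the telescoping argument of Bayesian prediction theory~\cite{CB}.

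\section{Main results}

Hilbert spaces are finite-dimensional and logarithms are natural. A prior is \emph{least favourable} if it attains the minimum in~\eqref{lami}. We write $\rho$ also for the simple hypothesis $(\{\rho^{\otimes n}\})_n$. Distances between states refer to the Hilbert--Schmidt norm, and $d_{\mathrm W}$ is the associated quadratic Wasserstein distance between priors. We use the probability density
\[
\beta(t):=\frac{\pi}{2(1+\cosh\pi t)},\qquad t\in\R .
\]

\begin{thm}[Least favourable priors]\label{thm:main}
Let $\rho\geq r\id$ be a state, with $r>0$. Let $\cB$ be a closed convex set of states containing a full-rank state, and put $E:=\stein(\rho\|\cB^\iid)$. There is a locally absolutely continuous curve $\gamma=\gamma_\rho:\R\to\cB$ with the following properties.
\begin{itemize}
\item[(a)] A prior $\mu$ on $\cB$ is least favourable if and only if $\gamma(\R)\subseteq\supp\mu$. Moreover, every prior on $\cB$ satisfies
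\begin{equation}\label{penalty}
\liminf_{n\to\infty}\frac1n D(\rho^{\otimes n}\|\Sigma_n^\mu)\geq E+\frac{r^2}{4}\int\beta(t)\dist\big(\gamma(t),\supp\mu\big)^2\,\dd t .
\end{equation}
\item[(b)] Let $\mu_\star$ be the image of $\beta(t)\,\dd t$ under $\gamma$. For each $n$, let $\mu_n$ be any minimiser of $D(\rho^{\otimes n}\|\Sigma_n^\mu)$ over the priors on $\cB$. Then
\[
\sum_{n\leq N}d_{\mathrm W}(\mu_n,\mu_\star)^4=O(\log N).
\]
In particular, $\mu_n\to\mu_\star$ weakly along a set of integers of density one.
\end{itemize}
\end{thm}

The curve is determined by a condition that involves one copy only, namely~\eqref{kkt} below. For a constant curve this condition is the criterion of~\cite{BRT}. To describe what happens otherwise, put
\[
E_k:=\inf_{\cC\subseteq\cB,\ 1\leq|\cC|\leq k}\stein(\rho\|\cC^\iid),\qquad
\Delta_n:=\min_\mu D(\rho^{\otimes n}\|\Sigma_n^\mu)-nE .
\]

\begin{thm}[One state or a continuum]\label{thm:dich}
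Under the assumptions of Theorem~\ref{thm:main}, exactly one of the following holds.
\begin{itemize}
\item[(i)] The curve is constant. Then a point mass is least favourable, $E=\min_{\sigma\in\cB}D(\rho\|\sigma)$, and $\Delta_n=0$ for all $n$.
\item[(ii)] The number $\kappa:=\int_{\{\dot\gamma\neq0\}}\beta$ is positive. Then the support of every least favourable prior contains a connected set with more than one point, $E_k-E=\Theta(k^{-2})$, and
\begin{equation}\label{deficit}
\Big(\frac{\kappa}{2}-o(1)\Big)\log n\leq\Delta_n\leq\frac12\log n+O(1).
\end{equation}
\end{itemize}
\end{thm}

The implicit constants may depend on $\rho$ and $\cB$. The pinching argument of~\cite{BBH,Lami} bounds $\Delta_n$ by a multiple of $\log n$ that grows quadratically with the dimension. In~\eqref{deficit} the coefficient is $1/2$, and Proposition~\ref{prop:ex}(a) shows that it is optimal.

Theorem~\ref{thm:main} also decides when the freedom to vary the state from copy to copy lowers the exponent.

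\begin{cor}\label{cor:av}
Let $\rho$ have full rank, and let $\cC$ be a closed set of states such that $\cB=\co(\cC)$ contains a full-rank state. Then $\stein(\rho\|\cC^\av)=\stein(\rho\|\cC^\iid)$ if and only if $\gamma(\R)\subseteq\cC$. For finite $\cC$, this happens if and only if $\stein(\rho\|\cC^\av)=\min_{\sigma\in\cC}D(\rho\|\sigma)$.
\end{cor}

We call a null hypothesis \emph{admissible} if it satisfies the assumptions of~\cite[Theorem~1]{Lami}, recalled in Section~\ref{sec:not}. Separable states and stabiliser states are admissible.

\begin{thm}[Correlated null hypotheses]\label{thm:corr}
Let $\cA$ be admissible, with a full-rank state in $\cA_1$. Let $\cB$ be a non-empty closed convex set of states, all of full rank. Then the minimisers of $\rho\mapsto\stein(\rho\|\cB^\iid)$ on $\cA_1$ form a non-empty compact set $\cA_\star$ of full-rank states. A prior $\mu$ is least favourable for $\cA$ if and only if $\gamma_\rho(\R)\subseteq\supp\mu$ for some $\rho\in\cA_\star$. Exactly one of the following holds.
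\begin{itemize}
\item[(i)] A point mass is least favourable, and $\stein(\cA\|\cB^\iid)=\min_{\rho\in\cA_1,\,\sigma\in\cB}D(\rho\|\sigma)$.
\item[(ii)] Every least favourable prior has uncountable support, and
\[
\inf_{\cC\subseteq\cB,\ 1\leq|\cC|\leq k}\stein(\cA\|\cC^\iid)=\stein(\cA\|\cB^\iid)+\Theta(k^{-2}).
\]
\end{itemize}
\end{thm}

The second case does occur, and the closure of the curve can have dimension larger than one.

\begin{prop}\label{prop:ex}
(a) Let $\rho$ have full rank, and let $A$ be Hermitian with distinct eigenvalues $a_1,\ldots,a_d$, where $d\geq2$ is the dimension. Assume that $\sqrt\rho$ has no zero entry in the eigenbasis of $A$. Put
\[
Z:=\Tr e^{2A}\sqrt\rho,\qquad \sigma_0:=e^A\sqrt\rho\,e^A/Z,\qquad
\cB:=\co\{U\sigma_0U^\dagger:\ U\text{ unitary},\ [U,A]=0\}.
\]
Then $\gamma(t)=e^{itA}\sigma_0e^{-itA}$ and $\Delta_n\sim\frac12\log n$. The smallest support of a least favourable prior is a torus of dimension $\dim_{\mathds Q}\operatorname{span}_{\mathds Q}\{a_j-a_1\}_j$.

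(b) For two-qubit separable states, and for one-qubit stabiliser states, there is a line segment $\cB$ for which case (ii) of Theorem~\ref{thm:corr} holds.
\end{prop}

\begin{prop}\label{prop:pure}
Let $\rho=|0\rangle\langle0|$, and let $\cB$ be the equatorial disc of the Bloch ball. Then $\stein(\rho\|\cB^\iid)=\log2$. The point mass at $\id/2$ and the uniform measure on the equator are both least favourable. There is also a prior $\mu$ whose support is the equator and for which $\frac1nD(\rho^{\otimes n}\|\Sigma_n^\mu)$ has lower limit $\log2$ and upper limit $+\infty$.
\end{prop}

\section{Notation}\label{sec:not}

The single-copy dimension is $d$, and $\|\cdot\|_p$ is the Schatten $p$-norm. We abbreviate $(Y^{-1})^\dagger$ to $Y^{-\dagger}$ and $\int\beta(t)f(t)\,\dd t$ to $\int\beta f$. For an operator-valued function we put $\|Y\|_\beta^2:=\int\beta\|Y\|_2^2$. The relative entropy is $D(\rho\|\sigma):=\Tr\rho(\log\rho-\log\sigma)$, or $+\infty$ if $\supp\rho\not\subseteq\supp\sigma$.

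The fidelity of positive operators is $F(P,Q):=\Tr(P^{1/2}QP^{1/2})^{1/2}$. It is subadditive in $Q$. If $\Tr P=1\geq\Tr Q$, then
\begin{equation}\label{fvdg}
F(P,Q)^2\leq\Tr Q,\qquad F(P,Q)^2\leq1-\tfrac14\|P-Q\|_1^2 .
\end{equation}
The second bound follows from the Fuchs--van de Graaf inequality for $P\oplus0$ and $Q\oplus(1-\Tr Q)$.

A hypothesis is a sequence of sets of $n$-copy states. For a set $\cC$ of states, $\cC^\iid$ consists of the powers $\sigma^{\otimes n}$ with $\sigma\in\cC$, and $\cC^\av$ of all products of members of $\cC$. Let $q_n(\e)$ be the least worst-case type II error among tests with worst-case type I error at most $\e$. The Stein exponent is $\lim_{\e\to0}\liminf_n-\frac1n\log q_n(\e)$.

A hypothesis $\cA$ is \emph{admissible} if each $\cA_n$ is closed and convex and the following axioms of~\cite{Lami} hold.
\begin{itemize}
\item[Q.I] There is $\tau\in\cA_1$ such that all members of $\cA_n$ are supported in $(\supp\tau)^{\otimes n}$, and $\cA_{mk}$ is preserved when each of $m$ blocks of $k$ systems is independently replaced by $\tau^{\otimes k}$ with any fixed probability.
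\item[Q.II] $\cA$ is closed under tensor powers.
\item[Q.III] Each $\cA_n$ is closed under permutations of the systems.
\item[Q.IV] For each $k$ and all $G$ in some neighbourhood of $\id^{\otimes k}$, the operator $\Tr_{n+1,\ldots,n+k}[\rho_{n+k}(\id\otimes G)]$ lies in the cone over $\cA_n$, for all $n$ and all $\rho_{n+k}\in\cA_{n+k}$.
\end{itemize}
Simple i.i.d.\ hypotheses are admissible. We use the results of~\cite{Lami} in the following form.

\begin{lemma}[{\cite[Theorem~1 and Lemma~6]{Lami}}]\label{lem:lami}
Let $\cA$ be admissible, and let $\cC$ be a non-empty closed set of states. Every prior $\mu$ on $\cC$ satisfies
\[
\stein(\cA\|\cC^\iid)\leq\liminf_{n\to\infty}\frac1n\inf_{\rho_n\in\cA_n}D(\rho_n\|\Sigma_n^\mu),
\]
and for some $\mu$ the limit exists and equality holds. Moreover, $\stein(\cA\|\cC^\av)=\stein(\cA\|\co(\cC)^\iid)$.
\end{lemma}

\section{Proofs}

\subsection{The logarithm of a path}

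A \emph{path} is a measurable operator-valued function $S$ on $\R$ with $a\id\leq S(t)\leq b\id$ for some constants $0<a\leq b$. Paths that agree almost everywhere are identified.

We need the Wiener--Masani theorem~\cite{WM} in its bounded form. If $H$ is a measurable matrix function on the unit circle with $a\id\leq H\leq b\id$, then $H=WW^\dagger$ almost everywhere, where $W$ is holomorphic and invertible in the disc and both $W$ and $W^{-1}$ are bounded. The factor $W$ is unique up to a constant unitary on the right.

Map the disc conformally onto the strip $0<\operatorname{Re}z<1$, and prescribe the boundary values $\id$ at $it$ and $S(t)$ at $1+it$. The resulting factor $W_S$ is unitary almost everywhere on the imaginary axis. By Morera's theorem, the reflection $W_S(z):=W_S(-\bar z)^{-\dagger}$ extends it to a bounded holomorphic function on $|\operatorname{Re}z|<1$ with bounded inverse. We fix the free unitary by $W_S(0)=\id$, and define
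\[
w_S(t):=W_S(1+it),\qquad L[S]:=2W_S'(0).
\]
Then $w_Sw_S^\dagger=S$, and $L[S]$ is Hermitian because $W_S(it)$ is unitary. A constant path has $W_S(z)=S^{z/2}$, so $L[S]=\log S$. Uniqueness also gives $W_{S\otimes T}=W_S\otimes W_T$. Hence, for constants $\lambda>0$,
\begin{equation}\label{tensor}
L[S\otimes T]=L[S]\otimes\id+\id\otimes L[T],\qquad L[\lambda S]=L[S]+\log\lambda .
\end{equation}

\begin{lemma}\label{lem:log}
Let $S,T$ be paths and $\omega$ a state on the same space. Put $M:=w_S^{-1}w_T$, $X:=w_S^{-\dagger}\omega\,w_S^{-1}$ and $\Gamma:=\Tr\omega(L[S]-L[T])$. Then
\begin{align}
\Gamma&\geq-2\int\beta\log\|\omega M\|_1,\label{I}\\
\Gamma&\geq\int\beta\,(1-\Tr XT)+\|\omega^{1/2}(M-\id)\|_\beta^2.\label{II}
\end{align}
In particular, $T\leq S$ implies $L[T]\leq L[S]$. If $S,T\geq a\id$, then also
\begin{equation}\label{III}
\Gamma\leq\int\beta\,(1-\Tr XT)+a^{-2}\|S-T\|_\beta^2,\qquad
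\|L[S]-L[T]\|_\infty\leq a^{-1}\|S-T\|_\beta .
\end{equation}
\end{lemma}

\begin{proof}
Let $g$ be bounded and holomorphic on $|\operatorname{Re}z|<1$, with $g(0)=1$ and $|g(it)|\leq1$. For $0<x<1$, Hirschman's inequality~\cite{Hir}, which is the Poisson bound for $\log|g|$, gives
\[
\log|g(x)|\leq\int\frac{\sin\pi x}{2(\cosh\pi t+\cos\pi x)}\log|g(1+it)|\,\dd t .
\]
The kernel divided by $x\beta(t)$ tends to $1$ uniformly as $x\to0$. Hence $\operatorname{Re}g'(0)\leq\int\beta\log|g(1+it)|$.

The function $f:=\Tr\omega W_S^{-1}W_T$ satisfies these assumptions, and so does $e^{f-1}$. We have $2f'(0)=-\Gamma$. The choice $g=f$ gives~\eqref{I}. The choice $g=e^{f-1}$ gives $\Gamma\geq\int\beta\,(2-2\operatorname{Re}\Tr\omega M)$. This is~\eqref{II}, because $\|\omega^{1/2}M\|_2^2=\Tr XT$.

Note that $1-\Tr XT=\Tr X(S-T)$ and $X\geq0$, and that $\Tr X\leq1/a$ if $S\geq a\id$. As $\omega$ is arbitrary, \eqref{II} yields monotonicity. Used also with $S$ and $T$ exchanged, it yields the second bound in~\eqref{III}. It further shows that
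\[
R(S,T):=L[S]-L[T]-\int\beta\,(\id-MM^\dagger)\geq0 .
\]
Therefore
\[
\Tr\omega R(S,T)\leq\Tr R(S,T)+\Tr R(T,S)=\int\beta\,\Tr\big[S^{-1}(T-S)T^{-1}(T-S)\big]\leq a^{-2}\|S-T\|_\beta^2,
\]
which is the first bound in~\eqref{III}.
\end{proof}

\subsection{The least favourable curve}

For a path $S$, define $J_\rho(S):=\Tr\rho(\log\rho-L[S])$.

\begin{prop}\label{prop:curve}
Let $\rho\geq r\id$ be a state, and let $\cB$ be a closed convex set of states containing some $\tau\geq c\id$, where $r,c>0$. Among the paths with values in $\cB$, the functional $J_\rho$ has a unique minimiser $\gamma=\gamma_\rho$. It is the only such path for which, with $w:=w_\gamma$ and $X:=w^{-\dagger}\rho\,w^{-1}$,
\begin{equation}\label{kkt}
\Tr X(t)\sigma\leq1\qquad\text{for all }\sigma\in\cB
\end{equation}
at almost every $t$. Moreover, $\gamma\geq rc\,\id$, and $w$ has a locally absolutely continuous representative with
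\begin{equation}\label{H1}
\int_s^{s+1}\|\dot w\|_2^2\,\dd t\leq K(r,c,d)\qquad\text{for all }s\in\R .
\end{equation}
For this representative, \eqref{kkt} holds at every $t$, and $\gamma_\rho(t)$ depends continuously on the full-rank state $\rho$ for each $t$.
\end{prop}

\begin{proof}
\emph{Step 1: existence.} Put $a:=rc/2$ and $\cB':=\{\sigma\in\cB:\sigma\geq a\id\}$, so that $\tau\in\cB'$. The paths in $\cB'$ form a bounded closed convex subset of $L^2(\beta)$. On this set $J_\rho$ is continuous by~\eqref{III}. It is convex, because~\eqref{II} provides a supporting affine function at each point. Hence it has a minimiser $\gamma$.

Take $\sigma\in\cB'$ and a measurable set $Q\subseteq\R$. Apply~\eqref{III} with $S=\gamma$ and $T=\gamma+\e1_Q(\sigma-\gamma)$, and let $\e\to0^+$. This gives $\int_Q\beta\,(1-\Tr X\sigma)\geq0$. Using a countable dense set of $\sigma$, we obtain~\eqref{kkt} almost everywhere, with $\cB'$ in place of $\cB$.

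\emph{Step 2: the cut-off is inactive.} Taking $\sigma=\tau$ gives $X\leq\id/c$. Since $X\geq r\,w^{-\dagger}w^{-1}=r\gamma^{-1}$, it follows that $\gamma\geq2a\id$. Thus $(\gamma(t)+\sigma)/2\in\cB'$ for every $\sigma\in\cB$. As $\Tr X\gamma=1$, condition~\eqref{kkt} holds on all of $\cB$.

Now let $T$ be any path in $\cB$. We have $w_T-w=w(M-\id)$ and $\|w\|_\infty\leq1$, so~\eqref{II} and~\eqref{kkt} give
\begin{equation}\label{strong}
J_\rho(T)-J_\rho(\gamma)\geq r\|w_T-w\|_\beta^2 .
\end{equation}
The only property of $\gamma$ used here is~\eqref{kkt}. Both uniqueness claims follow.

\emph{Step 3: stability.} Let $\rho'\geq r\id$ be another state, with minimiser $\gamma'$ and factor $w'$. Adding~\eqref{strong} to its counterpart for $\rho'$, and using~\eqref{III} with $\|\gamma-\gamma'\|_\beta\leq2\|w-w'\|_\beta$, we find
\[
2r\|w-w'\|_\beta^2\leq\Tr(\rho-\rho')(L[\gamma]-L[\gamma'])\leq\frac2a\,\|\rho-\rho'\|_1\|w-w'\|_\beta .
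\]
Hence
\begin{equation}\label{stab}
\|w-w'\|_\beta\leq(ra)^{-1}\|\rho-\rho'\|_1 .
\end{equation}

\emph{Step 4: regularity.} Put $U_s:=W_\gamma(is)$ and $\rho_s:=U_s\rho\,U_s^\dagger\geq r\id$. The translated path $\gamma(\cdot+s)$ has the factor $W_\gamma(z+is)U_s^\dagger$. The operator $X$ formed from this factor and from $\rho_s$ equals $X(t+s)$, and so it satisfies~\eqref{kkt}. By uniqueness,
\[
\gamma_{\rho_s}=\gamma_\rho(\cdot+s).
\]
By the maximum principle, $\|W_\gamma\|_\infty\leq a^{-1/2}$ on the doubled strip. Cauchy's estimate then gives $\|U_s-\id\|_\infty\leq a^{-1/2}|s|$. Applying~\eqref{stab} with $\rho'=\rho_s$, we obtain
\[
\|w(\cdot+s)-w\|_\beta\leq\|w(\cdot+s)U_s^\dagger-w\|_\beta+\|U_s-\id\|_2\leq K'(r,c,d)\,|s| .
\]
A function whose difference quotients are bounded in $L^2$ on an interval has a weak derivative there, with the same bound. So $w$ is locally absolutely continuous, and~\eqref{H1} holds for $s=0$. The same bound for $\rho_s$ is~\eqref{H1} for general $s$.

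By continuity, \eqref{kkt} now holds everywhere. Finally, \eqref{H1} makes the functions $w$ equicontinuous as $\rho\geq r\id$ varies, so the $L^2$ continuity in~\eqref{stab} implies pointwise continuity.
\end{proof}

\subsection{Proof of Theorem~\ref{thm:main}(a) and Corollary~\ref{cor:av}}

Let $\gamma,w,X$ be as in Proposition~\ref{prop:curve}. For a prior $\mu$ on $\cB$, put
\[
\Delta_n(\mu):=D(\rho^{\otimes n}\|\Sigma_n^\mu)-nJ_\rho(\gamma).
\]
This is $+\infty$ if $\Sigma_n^\mu$ is singular. Otherwise it equals $\Tr\rho^{\otimes n}(L[\gamma^{\otimes n}]-L[\Sigma_n^\mu])$, by~\eqref{tensor}.

\emph{Lower bound.} For $\sigma\in\cB$, define
\begin{equation}\label{tilde}
\tilde\sigma_t:=\rho^{1/2}w(t)^{-1}\sigma\,w(t)^{-\dagger}\rho^{1/2}.
\end{equation}
This map sends $\gamma(t)$ to $\rho$, and $\Tr\tilde\sigma_t=\Tr X(t)\sigma\leq1$. Since $\|w\rho^{-1/2}\|_\infty^2\leq1/r$, we also have $\|\tilde\sigma_t-\rho\|_1\geq r\|\sigma-\gamma(t)\|_2$. Inequality~\eqref{I}, with $S=\gamma^{\otimes n}$ and $T=\Sigma_n^\mu$, reads
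\begin{equation}\label{fid}
\Delta_n(\mu)\geq-\int\beta\log F_t^2\geq0,\qquad
F_t:=F\Big(\rho^{\otimes n},\int\tilde\sigma_t^{\otimes n}\,\dd\mu(\sigma)\Big)\leq1 .
\end{equation}
Let $\cC\subseteq\cB$ be closed. Permutation-invariant Hermitian operators form a space of dimension less than $N_n:=(n+1)^{d^2}$. By Carath\'eodory's theorem, $\int_\cC\sigma^{\otimes n}\dd\mu$ is a non-negative combination of at most $N_n$ powers of members of $\cC$, with total weight at most one. Subadditivity and multiplicativity of the fidelity, together with~\eqref{fvdg}, give
\begin{equation}\label{far}
F\Big(\rho^{\otimes n},\int_\cC\tilde\sigma_t^{\otimes n}\,\dd\mu\Big)^2\leq N_n\exp\Big(-\frac{nr^2}{4}\dist(\gamma(t),\cC)^2\Big).
\end{equation}
Taking $\cC=\supp\mu$ proves~\eqref{penalty} with $J_\rho(\gamma)$ in place of $E$.

\emph{Upper bound.} Fix $a>0$ and $\delta\in(0,1)$. By compactness, all balls of radius $a\delta$ centred in $\supp\mu$ have measure at least some $q>0$. If $\sigma\geq a\id$, every state in the ball around $\sigma$ dominates $(1-\delta)\sigma$. Thus
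\begin{equation}\label{dom}
\Sigma_n^\mu\geq q(1-\delta)^n\sigma^{\otimes n}\qquad\text{for all }\sigma\in\supp\mu\text{ with }\sigma\geq a\id .
\end{equation}
By monotonicity of $L$ and~\eqref{tensor}, on letting $\delta\to0$ we get
\begin{equation}\label{upper}
\limsup_{n\to\infty}\frac1nD(\rho^{\otimes n}\|\Sigma_n^\mu)\leq J_\rho(S)\qquad\text{for every path $S$ in }\supp\mu .
\end{equation}

So every prior whose support contains $\gamma(\R)$ has the rate $J_\rho(\gamma)$, and no prior has a smaller one. Lemma~\ref{lem:lami} gives
\begin{equation}\label{value}
E=J_\rho(\gamma),
\end{equation}
and hence $\Delta_n=\min_\mu\Delta_n(\mu)$. If $\supp\mu$ misses a point of the curve, the integral in~\eqref{penalty} is positive, because $\gamma$ is continuous. This proves Theorem~\ref{thm:main}(a).

For Corollary~\ref{cor:av}, Lemma~\ref{lem:lami} shows that the two exponents agree if and only if some prior on $\cC$ is least favourable for $\cB$. By part~(a), this means $\gamma(\R)\subseteq\cC$. If $\cC$ is finite, such a curve is a constant $\sigma\in\cC$, and $E=D(\rho\|\sigma)$. Since $E\leq\stein(\rho\|\cC^\iid)\leq\min_{\sigma\in\cC}D(\rho\|\sigma)$ always holds, the last equivalence follows. \qed

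\subsection{Proof of Theorem~\ref{thm:dich}}

If $\gamma$ is constant, (i) follows from~\eqref{fid} and~\eqref{value}. Otherwise $\kappa>0$ by absolute continuity, and $\gamma(\R)$ is the connected set required in~(ii). Four estimates remain. Below, $K$ denotes constants depending only on $\rho$ and $\cB$. Since $w$ and $w^{-1}$ are bounded, the increments of $\gamma$ and of $X$ are at most $K$ times those of $w$.

\emph{Upper bounds.} By~\eqref{kkt}, for all $s,t$,
\[
1-\Tr X(t)\gamma(s)\leq\Tr\big(X(t)-X(s)\big)\big(\gamma(t)-\gamma(s)\big)\leq K\|w(t)-w(s)\|_2^2 .
\]
For any measurable $h:\R\to\R$, inequality~\eqref{III} therefore gives
\[
J_\rho(\gamma\circ h)-E\leq K\|w-w\circ h\|_\beta^2 .
\]
Fix an integer $m\geq1$. For each integer $j$ with $|j|\leq\log m$, cut $[j,j+1)$ into $\lfloor me^{-|j|}\rfloor$ equal intervals. Let $h$ send each interval to its left endpoint, and the rest of $\R$ to $0$. Then $h$ takes at most $4m$ values. On one of these intervals $I$ we have $\int_I\|w-w\circ h\|_2^2\leq|I|^2\int_I\|\dot w\|_2^2$. Using~\eqref{H1} and $\beta(t)\leq\pi e^{-\pi|t|}$,
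\[
\|w-w\circ h\|_\beta^2\leq Km^{-2}\sum_je^{(2-\pi)|j|}+Km^{-\pi}=O(m^{-2}).
\]
Thus for every $k$ there is a path $T$ in $\cB$ with at most $k$ values and $J_\rho(T)\leq E+Kk^{-2}$. Let $\mu$ be uniform on these values. Then $\Sigma_n^\mu\geq k^{-1}T(t)^{\otimes n}$ for all $t$, so
\[
\Delta_n(\mu)\leq Knk^{-2}+\log k .
\]
Letting $n\to\infty$ gives $E_k\leq E+Kk^{-2}$. Choosing $k=\lceil\sqrt n\,\rceil$ instead gives the upper bound in~\eqref{deficit}.

\emph{Lower bound on $E_k$.} Choose $t_0<t_1$ with $\ell:=\|\gamma(t_1)-\gamma(t_0)\|_2>0$. Let $\cC\subseteq\cB$ have at most $k$ points. Project $\gamma$ and $\cC$ orthogonally onto the line through $\gamma(t_0)$ and $\gamma(t_1)$, obtaining a real function $g$ and a set $\cC'\subset\R$. At least half of the interval between $g(t_0)$ and $g(t_1)$ lies at distance at least $\ell/(4k)$ from $\cC'$. Hence $\int_{t_0}^{t_1}\dist(g,\cC')\,|\dot g|\,\dd t\geq\ell^2/(8k)$. By the Cauchy--Schwarz inequality,
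\begin{equation}\label{quant}
\int_{t_0}^{t_1}\dist(\gamma,\cC)^2\,\dd t\geq\frac{\ell^4}{64k^2}\Big(\int_{t_0}^{t_1}\|\dot\gamma\|_2^2\,\dd t\Big)^{-1}.
\end{equation}
With~\eqref{penalty} and Lemma~\ref{lem:lami}, this gives $E_k\geq E+K^{-1}k^{-2}$.

\emph{Lower bound on $\Delta_n$.} Put $\eta_n:=K\sqrt{(\log n)/n}$, with $K$ so large that $N_ne^{-nr^2\eta_n^2/4}\leq1/n$ for $n\geq2$. Let $Q_t$ be the open ball of radius $\eta_n$ around $\gamma(t)$. Split an arbitrary prior $\mu$ into its parts inside and outside $Q_t$. By subadditivity, \eqref{fvdg} and~\eqref{far},
\[
F_t^2\leq2\mu(Q_t)+2/n .
\]
Let $I_m$ be the closed set of those $t\in[-m,m]$ for which $\|\gamma(s)-\gamma(t)\|_2\geq|s-t|/m$ whenever $|s-t|\leq1/m$. These sets increase, and their union contains $\{\dot\gamma\neq0\}$. So $\kappa_m:=\int_{I_m}\beta$ has a limit that is at least $\kappa$.

Fix a state $\sigma$. If $s,t\in I_m$ satisfy $|s-t|\leq1/m$ and $\sigma\in Q_s\cap Q_t$, then $|s-t|\leq2m\eta_n$. Hence $\{t\in I_m:\sigma\in Q_t\}$ has Lebesgue measure at most $4m^3\eta_n$. Fubini's theorem gives $\int_{I_m}\beta F_t^2=O(m^3\eta_n)$, uniformly in $\mu$. The integrand $-\log F_t^2$ in~\eqref{fid} is non-negative, so we may restrict it to $I_m$. For fixed $m$ with $\kappa_m>0$, Jensen's inequality yields
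\[
\Delta_n(\mu)\geq-\kappa_m\log\Big(\frac1{\kappa_m}\int_{I_m}\beta F_t^2\Big)\geq\Big(\frac{\kappa_m}{2}-o(1)\Big)\log n,
\]
uniformly in $\mu$. Letting $m\to\infty$ completes the proof. \qed

\subsection{Proof of Theorem~\ref{thm:main}(b)}

Minimisers exist by compactness and lower semicontinuity. Fix $n\geq3$, and write $\mu=\mu_n$ and $\Sigma_j=\Sigma_j^\mu$. The state $\Sigma_n$ is invertible, and so is its marginal $\Sigma_{n-2}$. For $j\in\{n-2,n\}$, define a POVM and a probability measure on $\cB$ by
\[
\Pi_t^j(\dd\sigma):=\Sigma_j^{-(1+it)/2}\sigma^{\otimes j}\,\Sigma_j^{-(1-it)/2}\,\mu(\dd\sigma),\qquad
\nu_t^j:=\Tr\rho^{\otimes j}\Pi_t^j .
\]
The measure $\nu_t^j$ plays the role of a posterior. We show that $\mu$ is the average of its posteriors, and that $\nu_t^n$ is concentrated near $\gamma(t)$ when $\Delta_n-\Delta_{n-2}$ is small.

For a Borel set $Q$ and small $\e$ of either sign, consider the prior $\mu_\e:=\big(1+\e(1_Q-\mu(Q))\big)\mu$. Inequality~\eqref{III} for constant paths gives
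\[
0\leq\Delta_n(\mu_\e)-\Delta_n(\mu)\leq\e\Big(\mu(Q)-\int\beta\,\nu_t^n(Q)\Big)+O(\e^2).
\]
Therefore $\mu=\int\beta(t)\,\nu_t^n\,\dd t$. Drawing $t$ from $\beta$ and then $\sigma$ from $\nu_t^n$ couples $\mu$ with $\mu_\star$. With $\phi_t(\sigma):=\|\sigma-\gamma(t)\|_2^2\leq2$, this gives
\begin{equation}\label{coupling}
d_{\mathrm W}(\mu,\mu_\star)^2\leq\int\beta(t)\int\phi_t\,\dd\nu_t^n\,\dd t .
\end{equation}

Apply~\eqref{II} with $\omega=\rho^{\otimes n}$, $S=\Sigma_{n-2}\otimes\gamma^{\otimes2}$ and $T=\Sigma_n$. Here $\Gamma=\Delta_n(\mu)-\Delta_{n-2}(\mu)\leq\Delta_n-\Delta_{n-2}$. By~\eqref{kkt},
\begin{equation}\label{post}
\Tr\big[M(t)^\dagger\omega M(t)\,\Pi_t^n(\dd\sigma)\big]=\big(\Tr X(t)\sigma\big)^2\,\nu_t^{n-2}(\dd\sigma)\leq\nu_t^{n-2}(\dd\sigma).
\end{equation}
Integrating shows that $\|\omega^{1/2}M(t)\|_2\leq1$, so the first term in~\eqref{II} is non-negative. With $\delta_t:=\|\omega^{1/2}(M(t)-\id)\|_2$, we obtain
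\begin{equation}\label{incr}
\int\beta\,\delta_t^2\leq\Delta_n-\Delta_{n-2}.
\end{equation}
Also, both $M^\dagger\omega M$ and $\omega^{1/2}MM^\dagger\omega^{1/2}$ are within $2\delta_t$ of $\omega$ in trace norm. For the first of these operators, \eqref{post} gives
\[
\int\phi_t\,\dd\nu_t^n\leq\int\phi_t\,\dd\nu_t^{n-2}+4\delta_t .
\]
The marginal of the second on the last two systems is $\int\tilde\sigma_t^{\otimes2}\,\dd\nu_t^{n-2}$. Undoing the map~\eqref{tilde}, we get
\[
\Big\|\int\sigma^{\otimes2}\,\dd\nu_t^{n-2}-\gamma(t)^{\otimes2}\Big\|_1\leq2r^{-2}\delta_t .
\]
Now $\phi_t(\sigma)=\Tr\sigma^{\otimes2}O$ with $O:=\mathrm{SWAP}-2\gamma(t)\otimes\id+\Tr[\gamma(t)^2]\,\id\otimes\id$. We have $\|O\|_\infty\leq4$ and $\Tr\gamma(t)^{\otimes2}O=0$. Hence $\int\phi_t\,\dd\nu_t^{n-2}\leq8r^{-2}\delta_t$, and so $\int\phi_t\,\dd\nu_t^n\leq12r^{-2}\delta_t$. By~\eqref{coupling} and~\eqref{incr},
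\[
d_{\mathrm W}(\mu_n,\mu_\star)^4\leq144\,r^{-4}(\Delta_n-\Delta_{n-2}).
\]
The sum over $3\leq n\leq N$ telescopes, and it is $O(\log N)$ by Theorem~\ref{thm:dich}. A non-negative sequence whose Ces\`aro means tend to zero converges to zero along a set of density one. \qed

\subsection{Correlated null hypotheses: proof of Theorem~\ref{thm:corr}}

We first reduce the problem to i.i.d.\ null states. Worst-case formulas of this kind are proved for other classes of hypotheses in~\cite{LBR,LRT,GLHL}. We need one that allows a non-convex base set.

\begin{lemma}\label{lem:worst}
If $\cA$ is admissible and $\cC$ is non-empty and closed, then
\[
\stein(\cA\|\cC^\iid)=\inf_{\rho\in\cA_1}\stein(\rho\|\cC^\iid).
\]
\end{lemma}

\begin{proof}
The inequality `$\leq$' follows from Axiom~Q.II.

For the converse, consider first any sequence of permutation-invariant states $\rho_n\in\cA_n$. Pass to a subsequence along which the $k$-system marginals converge for every $k$. The limits lie in $\cA_k$, by Axiom~Q.IV with $G=\id$ and closedness. By the quantum de Finetti theorem~\cite{HM}, they equal $\int\rho^{\otimes k}\dd\nu(\rho)$ for a single probability measure $\nu$.

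We claim that $\supp\nu\subseteq\cA_1$. Choose an informationally complete POVM $(G_x)_x$ whose elements are positive definite and proportional to operators in the neighbourhood of Axiom~Q.IV for $k=1$. Let $\rho_0\in\supp\nu$ and $p_x:=\Tr G_x\rho_0$. Reweight $\nu$ by $\prod_x(\Tr G_x\rho)^{\lfloor mp_x\rfloor}$ and normalise. By repeated use of Axiom~Q.IV, the barycentre of this measure lies in $\cA_1$. It tends to $\rho_0$ as $m\to\infty$, because $\rho_0$ is the only maximiser of $\sum_xp_x\log\Tr G_x\rho$. This proves the claim.

We may assume that the infimum in the lemma is positive. Let $R>0$ be smaller than it, and let $\e\in(0,1/3)$. Each $\rho\in\cA_1$ has a test on some number $k\geq1/\e$ of copies with type I error below $\e^2$ and type II error at most $e^{-kR}$ on $\cC^\iid$. The first condition is open in $\rho$, so finitely many tests $T_j$, on $k_j$ copies, cover $\cA_1$. Estimate their rejection probabilities on a sufficiently large fixed number $\ell$ of copies, and select the $j$ with the lowest estimate. For every $\rho\in\cA_1$, the selected test then rejects fresh copies of $\rho$ with overall probability at most $2\e^2$.

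Given $n$ systems, permute them at random and select $j$ using the first $\ell$. Apply $T_j$ to $m=\lfloor(n-\ell)/k_j\rfloor$ further disjoint blocks, and accept if at most $\e m$ of them reject. The type II error is at most
\[
\max_j2^me^{-(1-\e)mk_jR}\leq e^{-n((1-\e)R-\e)+O(1)} .
\]
By Markov's inequality and symmetry, the type I error is at most $1/\e$ times the probability that the first block rejects. That probability depends only on a marginal of fixed size. By the claim, applied to a sequence of worst-case states, its upper limit is at most $2\e^2$. The type I error is thus eventually below $3\e$. Letting $\e\to0$ gives $\stein(\cA\|\cC^\iid)\geq R$.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:corr}]
By compactness there is $a>0$ with $\sigma\geq a\id$ for all $\sigma\in\cB$. Let $\mu$ have support $\cC$. By~\eqref{dom}, $\Sigma_n^\mu\geq q(1-\delta)^n\Sigma_n^{\mu'}$ for every prior $\mu'$ on $\cC$. Lemma~\ref{lem:lami} then shows that the limit in~\eqref{lami} exists for $\mu$ and equals $\stein(\cA\|\cC^\iid)$.

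Put $E(\rho):=\stein(\rho\|\cB^\iid)$. In the present setting $E(\rho)=\min_SJ_\rho(S)$, with $S$ ranging over the paths in $\cB$, even for singular $\rho$. Indeed, Step~1 of Proposition~\ref{prop:curve} applies with $\cB'=\cB$, and neither that step nor~\eqref{fid} nor~\eqref{upper} uses the rank of $\rho$.

Since $(\log a)\id\leq L[S]\leq0$, the function $E(\rho)-\Tr\rho\log\rho$ is Lipschitz. Mixing a singular state with a weight $\e$ of a fixed full-rank state raises its entropy by at least a constant times $\e\log(1/\e)$, for small $\e$. So no singular state minimises $E$ on $\cA_1$, and $\cA_\star$ is as claimed. By Lemma~\ref{lem:worst}, $\stein(\cA\|\cB^\iid)=E_\star:=\min_{\cA_1}E$.

If $\gamma_\rho(\R)\subseteq\cC$ for some $\rho\in\cA_\star$, then $\stein(\cA\|\cC^\iid)=E_\star$ by Theorem~\ref{thm:main}(a) and Lemma~\ref{lem:worst}. Conversely, assume this equality. Choose $\rho_j\in\cA_1$ with $\stein(\rho_j\|\cC^\iid)\to E_\star$ and $\rho_j\to\rho$. Then $\rho\in\cA_\star$, so the $\rho_j$ are eventually bounded below by a common multiple of $\id$. By~\eqref{penalty}, $\int\beta\dist(\gamma_{\rho_j},\cC)^2\to0$. Continuity of the curve in $\rho$ and in $t$ gives $\gamma_\rho(\R)\subseteq\cC$. This proves the support criterion.

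If $\gamma_\rho$ is a constant $\sigma$ for some $\rho\in\cA_\star$, then $E_\star=D(\rho\|\sigma)$, and (i) holds. Otherwise every least favourable prior has uncountable support. The upper bound in~(ii) follows from Theorem~\ref{thm:dich} at any point of $\cA_\star$. For the lower bound, Proposition~\ref{prop:curve} shows that the constants in~\eqref{penalty} and~\eqref{quant} are uniform near each point of $\cA_\star$. By compactness, $\stein(\rho\|\cC^\iid)\geq E_\star+K^{-1}k^{-2}$ for all $\cC\subseteq\cB$ with $|\cC|\leq k$ and all $\rho$ in an open neighbourhood of $\cA_\star$ in $\cA_1$. Outside this neighbourhood, $E(\rho)-E_\star$ is bounded away from zero. Lemma~\ref{lem:worst} completes the proof.
\end{proof}

\subsection{Examples: proofs of Propositions~\ref{prop:ex} and~\ref{prop:pure}}

\begin{proof}[Proof of Proposition~\ref{prop:ex}]
(a) The path $e^{itA}\sigma_0e^{-itA}$ has the factor $W(z)=e^{zA}(\sqrt\rho/Z)^{z/2}$. Thus $X(t)=Ze^{-(1-it)A}\sqrt\rho\,e^{-(1+it)A}$. If $U$ commutes with $A$ and $V:=e^{-itA}U$, then
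\[
\Tr X(t)U\sigma_0U^\dagger=\Tr\sqrt\rho\,V\sqrt\rho\,V^\dagger\leq1
\]
by the Cauchy--Schwarz inequality. So~\eqref{kkt} holds, and this path is $\gamma$. Its velocity never vanishes, so $\kappa=1$ and $\Delta_n\sim\frac12\log n$. Its matrix entries are $e^{i(a_j-a_l)t}(\sigma_0)_{jl}$, and none of them is zero. Kronecker's theorem identifies its closure as a torus of the stated dimension.

(b) In each case there are a full-rank $\rho\in\cA_1$ and a Hermitian $N$ such that $\rho$ maximises $\Tr N\rho$ over $\cA_1$ and $[N,\rho]\neq0$. For the stabiliser octahedron, take the Bloch vector $(\frac12,\frac14,\frac14)$, and let $N$ be the sum of the three Pauli matrices. For separable states, let $N$ project onto $(|00\rangle+|11\rangle)/\sqrt2$, so that the maximum is $1/2$. Take for $\rho$ the even mixture of $|00\rangle\langle00|$ and the separable isotropic state $(\id+2N)/6$.

Define the state $\sigma\propto\exp(\log\rho+N)$. It does not commute with $\rho$. Put
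\[
X(t):=\sigma^{-(1-it)/2}\rho\,\sigma^{-(1+it)/2},\qquad\Xi:=\int\beta X .
\]
The operators $X(t)$ share one spectrum and are not constant in $t$. By continuity they cannot all be diagonal in one basis, so they do not all lie in the span of $\id$ and $\Xi$. Choose a Hermitian $H$ with $\Tr H=\Tr H\Xi=0$ and $\Tr HX(t)\neq0$ for some $t$. Let $\cB:=\{\sigma+sH:|s|\leq\e\}$, with $\e>0$ so small that these are full-rank states.

The pair $(\rho,\sigma)$ minimises the jointly convex function $D$ on $\cA_1\times\cB$. Indeed, the gradient in the first argument is $-N$ up to a multiple of $\id$, and the derivative along $H$ is $-\Tr H\Xi=0$ by Lemma~\ref{lem:log}. However, the constant path $\sigma$ violates~\eqref{kkt}. Hence $\stein(\cA\|\cB^\iid)\leq E(\rho)<D(\rho\|\sigma)$, which excludes case~(i).
\end{proof}

\begin{proof}[Proof of Proposition~\ref{prop:pure}]
Every prior on $\cB$ has $\langle0^n|\Sigma_n^\mu|0^n\rangle=2^{-n}$. So $D(\rho^{\otimes n}\|\Sigma_n^\mu)\geq n\log2$, with equality if $|0^n\rangle$ is an eigenvector of $\Sigma_n^\mu$. This is the case for every prior that is invariant under rotations of the disc, which proves the first two claims.

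Let $u$ be the uniform measure on the equator, and let $u_m$ be uniform on the states $(|0\rangle+\zeta|1\rangle)/\sqrt2$ with $\zeta^m=1$. Then $\Sigma_n^{u_m}=\Sigma_n^u$ whenever $m>n$. Put $m_j:=2^{3^j}$ and $\eta_j:=e^{-m_j^2}$ for $j\geq1$, and $\eta_0:=1$. The prior
\[
\mu:=\sum_{j\geq1}(\eta_{j-1}-\eta_j)\,u_{m_j}
\]
has the equator as its support.

For $n=m_{j+1}-1=m_j^3-1$ we have $\Sigma_n^\mu\geq\eta_j\Sigma_n^u$. Hence $D(\rho^{\otimes n}\|\Sigma_n^\mu)\leq n\log2+m_j^2=n\log2+o(n)$.

For $n=m_j$, the vector $v:=(|0^n\rangle-|1^n\rangle)/\sqrt2$ is annihilated by $\Sigma_n^{u_{m_i}}$ for all $i\leq j$, because $m_i$ divides $n$. Thus $\Sigma_n^\mu\leq(1+\eta_j)\id-|v\rangle\langle v|$. Since $|\langle v|0^n\rangle|^2=1/2$, operator monotonicity of the logarithm gives $D(\rho^{\otimes n}\|\Sigma_n^\mu)\geq\frac12(n^2-\log2)$.
\end{proof}

\section{Conclusion}

For a full-rank null state and a closed convex base set containing a full-rank state, a curve takes over the role of the classical least favourable state. Its closure is the smallest support of an optimal prior. The measure that $\beta$ induces on it is approached by the $n$-copy minimisers for most $n$. When it is not constant, the exponents in $k^{-2}$ and $\frac12\log n$ reflect the fact that it is a one-parameter family, even where its closure is a torus of higher dimension.

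Several questions remain open. We have not shown that $\mu_n\to\mu_\star$ along all $n$; by our proof, it would suffice that $\Delta_n-\Delta_{n-2}\to0$. The two coefficients in~\eqref{deficit} differ when $\kappa<1$, and we do not know the true value in that case. Our classification also does not cover non-convex base sets or singular null states. For the latter, Proposition~\ref{prop:pure} shows that a criterion would have to involve more than the support of the prior.

\end{document}
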